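# BOX CONSTRAINED BILINEAR PROGRAMMING AND LOCAL MAX-CUT VIA AN ACTIVE SET METHOD: SMOOTHED ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We bound the number of steps that an active set method takes to identify the active set of a local minimizer. The objective, minimized over $[-1,1]^n$, consists of bilinear terms on an arbitrary graph and separable concave terms of slope at most one in modulus. The bilinear coefficients are independent, lie in $[-1,1]$, and have densities at most $\rho$. The method moves from corner to corner, dropping one bound at a time. The FLIP algorithm for local max-cut is a special case.

For a class of dropping rules which includes the least index, cyclic and random rules, the expected number of steps from the worst starting corner is at most $\rho\,n^{O(1)}$. For arbitrary rules it is at most $\rho\,n^{O(\log\log n)}$. The best earlier bound known to us for general graphs is $\rho\,n^{O(\sqrt{\log n})}$.

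## 1. Introduction

Let $G$ be a graph on $\{1,\dots,n\}$ with edge set $E$. We consider the problem

$$\underset{x}{\text{minimize}}\quad f(x)=\sum_{uv\in E}w_{uv}x_ux_v+\sum_{v=1}^n\psi_v(x_v) \tag{1.1}$$

subject to $-1\le x_v\le 1$, $v=1,\dots,n$, where each $\psi_v$ is concave.

Coleman and Conn [4] prove that their method for nonlinear programming is 2-step superlinearly convergent once the active set has been identified. To reach that stage they rely on descent in an exact penalty function [5]. This leaves the question of how long identification takes.

Problem (1.1) isolates that question. An active set method started at a corner of the box visits only corners, so all of its work is identification. When every $\psi_v$ is zero, the method is the FLIP algorithm for finding a locally maximal cut. Schäffer and Yannakakis [10] showed that it may then need exponentially many steps, whichever bounds are dropped.

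Smoothed analysis [11] asks whether such behaviour survives a random perturbation of the data. Suppose that the $w_{uv}$ are independent, with densities on $[-1,1]$ bounded by $\rho$. Polynomial bounds for FLIP are known for graphs of logarithmic degree ([6], [8]) and for complete graphs ([1], [2]). For general graphs, Etscheid and Röglin [7] obtained a bound polynomial in $\rho$ and $n^{\log n}$, and Chen, Guo, Vlatakis-Gkaragkounis, Yannakakis and Zhang [3] reduced it to $\rho\,n^{O(\sqrt{\log n})}$. A polynomial bound is conjectured. We know of no earlier proof of one on general graphs for any dropping rule.

We prove two results for arbitrary graphs, under assumptions A) - C) of section 2. Theorem 1 gives a polynomial bound for a class of rules. The class contains the least index, cyclic, random, least recently moved and least often moved rules. It also contains the most negative multiplier rule, provided that multipliers are compared after rounding to a fixed set of polynomially many values. Theorem 2 gives the bound $\rho\,n^{O(\log\log n)}$ for all rules simultaneously. We do not prove a polynomial bound for all rules.

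As in [7], we obtain linear relations among the weights by comparing two moves of the same variable. The grouping of these pairs by length, and the use of rarely moving variables to obtain independence, also come from earlier work ([1], [3], [7]). Those papers take a union bound over descriptions of the moves. In section 2 most moves are not described at all: they are recomputed from the numerical values of the relations. In section 3 the union bound is taken recursively, so that one relation may be counted many times.

## 2. Standard Dropping Rules

### a) The Algorithm

The following assumptions are used throughout:

A) $G$ is a simple graph on $n\ge4$ vertices, none of them isolated (an isolated variable can be optimized separately),

B) each $\psi_v$ is a fixed concave $C^2$ function with $|\psi_v'|\le1$ on $[-1,1]$,

C) the weights $w_e$, $e\in E$, are independent, and each has a density on $[-1,1]$ bounded by $\rho$.

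Thus $\rho\ge\frac12$. Logarithms are to base 2, and $C$ denotes an absolute constant which may change from line to line.

A *corner* is a point of $\{-1,1\}^n$. At a corner one bound is active for each variable, and its multiplier is $\lambda_v=-x_v\,\partial f/\partial x_v$. We call $v$ a *candidate* if $\lambda_v<0$.

**Algorithm 1**

(0) Select a corner $x$.

(1) Compute the multipliers. If there is no candidate, stop.

(2) Choose a candidate $v$ by the dropping rule, and release its bound.

(3) Set $x_v\leftarrow-x_v$, and go to (1).

Note:

(i) Along the edge followed in (3), $f$ is concave and has initial slope $\lambda_v<0$. It therefore decreases all the way to the opposite corner. That corner is also the first local minimizer, along the ray, of the exact penalty function $f(x)+\frac1\mu\sum_v\max(0,|x_v|-1)$, when $\mu<1/n$.

(ii) With probability one no multiplier vanishes at any corner. The final corner is then a strict local minimizer, at which linear independence, strict complementarity and second-order sufficiency hold.

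By a *step* or *move* we mean the change of sign of one variable. Define

$$c_v=\tfrac12\big(\psi_v(1)-\psi_v(-1)\big),\qquad h_v(x)=c_v+\sum_{u:\,uv\in E}w_{uv}x_u .$$

Moving $v$ from the corner $x$ decreases $f$ by $2x_vh_v(x)$. Also,

$$\lambda_v=\gamma_v(x_v)-x_vh_v(x),\qquad\text{where}\quad\gamma_v(s)=s\big(c_v-\psi_v'(s)\big)\ge0\quad(s=\pm1). \tag{2.1}$$

We call the step *$\varepsilon$-small* if $0<x_vh_v(x)\le\varepsilon$. The values of $f$ at any two corners differ by at most $2n^2$, so a long run must contain many consecutive small steps.

We now specify the rules to be treated. Let $\Theta$ be a fixed finite set of real numbers containing 0. The *label* of a multiplier $\lambda$ is the number of elements of $\Theta$ not exceeding $\lambda$. The label shows, in particular, whether the variable is a candidate. A *ranking* on a set $S$ of variables assigns, to each finite sequence of elements of $S$, a total order on the pairs (variable in $S$, label).

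**Definition**

A rule has *size $K$* if, for some $\Theta$ with $|\Theta|\le K$, the following holds. For every $t_0\ge0$, $\ell\ge1$ and $S$, there is a list of at most $(K\ell)^{|S|}$ rankings on $S$, depending neither on $w$ nor on the starting corner. Whenever steps $t_0+1,\dots,t_0+\ell$ move only variables of $S$, one ranking in the list explains all of these steps. That is, at each step, the order assigned to the sequence of variables moved since step $t_0$ puts the chosen variable first among the labelled candidates in $S$.

A randomized rule has size $K$ if its random choices are independent of $w$, and it has size $K$ for each outcome of them.

In the following examples ties are broken by index, and $\Theta=\{0\}$ except in (vi).

(i) *Least index.* One ranking suffices.

(ii) *Uniformly random candidate.* Draw in advance an independent random ordering of the variables for each step, and take the first candidate. Given the orderings, one ranking suffices.

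(iii) *Cyclic.* Take the first candidate after the variable last moved. There are at most $n$ rankings, one for each position in the cycle after step $t_0$.

(iv) *Least recently moved.* The ranking is fixed by the order of $S$ after step $t_0$. There are at most $n^{|S|}$ possibilities.

(v) *Least often moved.* Sort $S$ by the counts after step $t_0$, and replace each gap exceeding $\ell+1$ by $\ell+1$. No comparison in the next $\ell$ steps is altered. There are at most $(n(\ell+2))^{|S|}$ possibilities.

(vi) *Most negative rounded multiplier.* Take a candidate of least label. One ranking suffices.

Rules (i) - (v) have size $3n$, and rule (vi) has size $|\Theta|$.

### b) A Polynomial Bound

For a constant matrix, our first lemma is the standard estimate of smoothed analysis (see [7]). We allow the matrix to depend on the values of its own linear forms.

**Lemma 1**

Let $Y\subset\mathbf R^r$ be a Borel set. For $y\in Y$ let $B(y)$ be an integer $r\times|E|$ matrix of rank $r$, depending measurably on $y$. Then

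$$\Pr\{B(y)w=y\ \text{ for some }y\in Y\}\le\rho^r\operatorname{vol}(Y).$$

**Proof**

Fix an integer matrix $B$ of rank $r$. Choose $r$ independent columns, and condition on the weights belonging to the other columns. The chosen minor has modulus at least 1, so $Bw$ has density at most $\rho^r$. Hence, with $Y_B=\{y\in Y:B(y)=B\}$,

$$\Pr\{Bw\in Y_B\}\le\rho^r\operatorname{vol}(Y_B).$$

The countably many sets $Y_B$ partition $Y$, and we sum over them. □

A *window* is a nonempty set of consecutive steps. It is *repetitive* if at least one third of the variables moved in it are moved more than once. Let $T_1$ be the power of two satisfying $n^2\le T_1<2n^2$.

**Lemma 2**

Any $T_1$ consecutive steps contain a repetitive window.

**Proof**

Suppose not, and let $s(\cdot)$ denote the number of variables moved in a window. If $X$ has halves $X'$ and $X''$, then fewer than $s(X)/3$ variables move in both. Hence $s(X)\ge\frac34\big(s(X')+s(X'')\big)$. By repeated halving, the $T_1$ steps move at least $(3/2)^{\log T_1}>T_1^{1/2}\ge n$ variables, which is impossible. □

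Fix a deterministic rule of size $K$, a number $\varepsilon>0$, and a *block* of $T_1$ consecutive step numbers. Put

$$A_v=\{-\varepsilon\}\cup\{s(\gamma_v(s)-\xi):\ s=\pm1,\ \xi\in\Theta\}.$$

By (2.1), for either value of $x_v$, the label of $\lambda_v$ is a step function of $h_v$ whose jumps lie in $A_v$. We discard the null event that $h_v(x)\in A_v$ for some $v$ and some corner $x$.

Suppose that some run of Algorithm 1 has, inside the block, a repetitive window of $\varepsilon$-small steps. Renumber these steps $1,\dots,\ell$, and let step $t$ move $v_t$ from the corner $x^{t-1}$. Let $S$ be the set of variables moved. For $v\in S$, let $\tau_v$ be the first step at which $v$ moves, and put $\theta_v=h_v(x^{\tau_v-1})$.

For $t\ge\tau_v$, let $z_v(t)\in\{0,\pm1\}^E$ have the entry $\frac12(x_u^{t-1}-x_u^{\tau_v-1})$ at each edge $uv$, and the entry 0 at each edge not containing $v$. Then

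$$h_v(x^{t-1})=\theta_v+2z_v(t)^Tw. \tag{2.2}$$

Write $z^t=z_{v_t}(t)$. Since the steps are $\varepsilon$-small,

$$|\theta_v|\le\varepsilon,\qquad |(z^t)^Tw|\le\varepsilon. \tag{2.3}$$

Let $V_t=\operatorname{span}\{z^1,\dots,z^t\}$, $V=V_\ell$ and $r=\dim V$. Choose a set $\Pi$ of $r$ edges such that the restriction $z\mapsto z|_\Pi$ is a bijection from $V$ to $\mathbf R^\Pi$.

**Lemma 3** (compare [7])

$|S|\le6r$.

**Proof**

At the first two moves of a variable $v$, the values of $h_v$ have opposite signs. By (2.2), the vector $z^t$ of the second move is nonzero. It is therefore nonzero at an edge of $\Pi$, and this edge contains $v$. Thus at most $2r$ variables move more than once, and these form at least a third of $S$. □

The number $\theta_v$ depends on variables outside $S$, which we cannot afford to describe. We replace it by a number which produces the same labels and depends only on the action of $w$ on $V$. Consider the numbers

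$$a-2z_v(t)^Tw,\qquad\text{where } a\in A_v,\quad \tau_v\le t\le\ell,\quad z_v(t)\in V.$$

One of them is $-\varepsilon$, since $z_v(\tau_v)=0$. None equals $\theta_v$, by (2.2) and our exclusion of a null event. Let

$$\theta_v^*=a_v-2\beta_v^Tw \tag{2.4}$$

be the largest of them below $\theta_v$, where $a_v\in A_v$ and $\beta_v\in V$ is the corresponding vector $z_v(t)$. Then $-\varepsilon\le\theta_v^*<\theta_v\le\varepsilon$. By maximality, whenever $z_v(t)\in V$,

$$\text{the interval }\ \big(\theta_v^*+2z_v(t)^Tw,\ h_v(x^{t-1})\big]\ \text{ is nonempty and does not meet }A_v. \tag{2.5}$$

Call step $t$ *exceptional* if it is the first move of $v_t$, or if $z^t\notin V_{t-1}$. The *record* of the window consists of:

(i) its position and length,

(ii) the pairs $(t,v_t)$ for the exceptional steps (these determine $S$),

(iii) the signs $x_v^0$, $v\in S$,

(iv) a ranking from the list which explains the window,

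(v) the set $\Pi$,

(vi) the numbers $a_v$ and the vectors $b_v=\beta_v|_\Pi$, $v\in S$.

We call $r=|\Pi|$ the *rank* of the record.

**Lemma 4**

There are at most $M^r$ possible records of rank $r\ge1$, where $M=(nK)^C$.

**Proof**

By Lemma 3 there are at most $|S|+r\le7r$ exceptional steps. Parts (i) - (v) therefore have at most

$$T_1^2,\qquad(nT_1+1)^{7r},\qquad2^{6r},\qquad(KT_1)^{6r},\qquad n^{2r}$$

possibilities, respectively. An edge of $\Pi$ can carry a nonzero entry of $b_v$ only if it contains $v$. Hence part (vi) has at most $(2K+1)^{6r}3^{2r}$ possibilities. □

**Lemma 5**

A given record of rank $r$ occurs with probability at most $(2\rho\varepsilon)^r$.

**Proof**

We describe a procedure which uses the record and a vector $y\in\mathbf R^r$, but does not use $w$. It maintains a subspace $W\subset\mathbf R^\Pi$ and a linear functional $\eta$ on $W$.

Initially $W=\operatorname{span}\{b_v:v\in S\}$. Choose, by a fixed convention, a basis $b_{u_1},\dots,b_{u_k}$ of $W$ from these vectors, and define $\eta(b_{u_i})=y_i$. Put $\hat\theta_v=a_v-2\eta(b_v)$ for every $v\in S$.

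The procedure then generates moves for $t=1,\dots,\ell$. From the initial signs and its earlier moves it knows the current signs on $S$, the vectors $z_v(t)$ of the variables already moved, and the space $V_{t-1}$. It will always be the case that $V_{t-1}|_\Pi\subset W$.

(1) If step $t$ is exceptional, read $v_t$ from the record.

(2) Otherwise, examine each variable $v$ which has already moved and has $z_v(t)\in V_{t-1}$. Give it the label that its multiplier would have if $h_v$ were immediately to the right of $\hat\theta_v+2\eta(z_v(t)|_\Pi)$. Among the candidates so found, let $v_t$ be the first in the ranking.

(3) If $z^t|_\Pi\notin W$, add this vector to $W$, and let $\eta$ take on it the next unused component of $y$.

At the end, check that restriction maps $V_\ell$ bijectively onto $\mathbf R^\Pi$. If it does, exactly $r$ independent vectors of $\mathbf R^\Pi$ have received the values $y_1,\dots,y_r$. Let the rows of $B(y)$ be their preimages in $V_\ell$. We reject $y$ if (2) ever finds no candidate, if the check fails, or if $B(y)$ is not integral.

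Let $Y$ be the set of unrejected $y$ satisfying

$$|a_{u_i}-2y_i|\le\varepsilon\quad(i\le k),\qquad|y_i|\le\varepsilon\quad(i>k).$$

The procedure depends on $y$ through finitely many linear comparisons, so $Y$ and $B(\cdot)$ are measurable. Also $\operatorname{vol}(Y)\le(2\varepsilon)^r$.

Now suppose that the record occurs for the weights $w$. From the true window, form the matrix $B$ whose rows are $\beta_{u_1},\dots,\beta_{u_k}$, followed in order by each $z^t$ which is independent of the rows already taken. Put $y=Bw$. By (2.3) and (2.4), $y$ satisfies the inequalities above.

We claim that on this input the procedure reproduces the true moves, and that $\eta(z|_\Pi)=z^Tw$ whenever $z\in V$ and $z|_\Pi\in W$. The identity holds initially, and gives $\hat\theta_v=\theta_v^*$. Suppose that the claim holds before step $t$. An exceptional step is read correctly. At any other step the true variable is among those examined in (2), and by (2.5) every examined variable receives its true label. The true variable is ranked first among all candidates in $S$, and so it is chosen. Finally, (3) preserves the identity, by the definition of $y$.

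It follows that $y\in Y$ and $B(y)w=Bw=y$. Lemma 1 completes the proof. □

**Theorem 1**

Assume A) - C), and let Algorithm 1 use a rule of size $K$. Let $N_1$ be the largest number of steps that it takes from any starting corner. Then

$$\mathbf E\,N_1\le\rho\,(nK)^C .$$

In particular $\mathbf E\,N_1\le\rho\,n^C$ for each of the rules (i) - (v).

**Proof**

By conditioning on its random choices, we may suppose the rule deterministic. Divide the step numbers into consecutive blocks of length $T_1$. Call a block *slow* if, from some starting corner, all of its steps are taken and are $\varepsilon$-small. By Lemmas 2 - 5, a given block is slow with probability at most

$$\min\Big\{1,\ \sum_{r\ge1}(2\rho\varepsilon M)^r\Big\}\le4\rho\varepsilon M .$$

Let $J\ge1$ and $\varepsilon=2n^2/J$. A completed block which is not slow decreases $f$ by more than $2\varepsilon$. Hence, if $N_1\ge JT_1$, at least half of the first $J$ blocks are slow. By Markov's inequality,

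$$\Pr\{N_1\ge JT_1\}\le8\rho\varepsilon M=16\rho Mn^2/J .$$

No corner is visited twice, so $N_1<2^n$. Summing over $J\le2^n$ gives

$$\mathbf E\,N_1\le T_1\big(1+16\rho Mn^2(n+1)\big).\qquad\square$$

## 3. Arbitrary Dropping Rules

A *descending path* is a sequence of corners, each obtained from the last by one move, along which $f$ strictly decreases. Every run of Algorithm 1 is such a path. The moves of a general path cannot be recomputed, so we describe all of them and offset the cost by counting relations repeatedly.

In this section $T=2^L$ is the power of two with $2n\le T<4n$, and $\kappa=1+\log L$.

### a) A Recursive Union Bound

A *ledger* is a finite rooted ordered tree with a finite list of items at each node. With all times in $\{1,\dots,T\}$ and $\sigma=\pm1$, an item is one of:

- a *move item* $(s,u,\sigma)$, where $s$ is a time and $u$ a variable,
- a *summary item* $(s,u,\sigma)$, of the same form,
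- a *claim* $(v,u,t,t_1,t_2,t')$, where $uv\in E$ is called its *pivot*.

The number $N$ of possible items is at most $4nT+n^2T^4$.

Each claim $(v,u,t,t_1,t_2,t')$ has a *vector* $z\in\mathbf Z^E$, which is zero at edges not containing $v$. Its entry at an edge $u'v$ is the sum of $\sigma$ over

(i) the move items $(s,u',\sigma)$ at or below the node of the claim, with $s\in(t,t_1]\cup(t_2,t')$, and

(ii) the summary items $(s,u',\sigma)$ at that node itself, with $s\in(t_1,t_2]$.

The vector thus depends only on the subtree rooted at the node of the claim.

A ledger is *admissible* if the vector of each claim is nonzero at its pivot, while the vector of every other claim at the same node, or below it, is zero at that pivot. No condition links claims in disjoint subtrees. The weights $w$ *satisfy* the ledger if $|z^Tw|\le\varepsilon$ for the vector $z$ of every claim.

**Lemma 6**

Let $\Lambda\ge1$ and $D\ge1$. With probability at least $1-2D\rho\varepsilon\Lambda$, every admissible ledger with at most $D$ levels which is satisfied by $w$ obeys

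$$\Lambda^r\le16^{\nu}(2N)^I, \tag{3.1}$$

where $\nu$, $I$ and $r$ are its numbers of nodes, items and claims.

**Proof**

We may assume $2\rho\varepsilon\Lambda\le1$. The *type* $\omega$ of a node consists of its number $m$ of children and its list of items. If the list has length $i$, put

$$\pi(\omega)=\tfrac18\,2^{-m}(2N)^{-i},\qquad\text{so that}\quad\sum_\omega\pi(\omega)=\tfrac12 .$$

Give a ledger the *mass* $\Lambda^r\prod\pi(\omega)$, the product being over its nodes. The mass is at least $\Lambda^r16^{-\nu}(2N)^{-I}$. Let $Z_j$ be the total mass of the admissible ledgers with at most $j$ levels which $w$ satisfies, with $Z_0=0$. Since $Z_D\le1$ implies (3.1), it suffices to prove

$$\Pr\{Z_j\le1<Z_{j+1}\}\le2\rho\varepsilon\Lambda . \tag{3.2}$$

Fix a root type $\omega$ with $m$ children and $k=k(\omega)$ claims, and let $\Pi$ be its set of pivots. Consider the $m$-tuples of ledgers, each with at most $j$ levels, which complete this root to an admissible ledger satisfied by $w$. Let $F_\omega$ be the sum, over these tuples, of the product of their masses. Then

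$$Z_{j+1}=\sum_\omega\pi(\omega)\Lambda^{k(\omega)}F_\omega .$$

Let $Z_j^\omega$ be the part of $Z_j$ contributed by ledgers all of whose vectors vanish on $\Pi$. Then $Z_j^\omega\le Z_j$, and $Z_j^\omega$ depends only on the weights outside $\Pi$. By admissibility, every ledger in a tuple counted in $F_\omega$ contributes to $Z_j^\omega$.

Condition on the weights outside $\Pi$, and fix a tuple which gives an admissible ledger. Each of the $k$ inequalities at the root involves exactly one weight in $\Pi$, with a nonzero integer coefficient, and these weights are distinct. The inequalities therefore hold together with probability at most $(2\rho\varepsilon)^k$. Hence the conditional expectation of $F_\omega$ is at most $(Z_j^\omega)^m(2\rho\varepsilon)^k$, and

$$\mathbf E\big[F_\omega\mathbf 1\{Z_j^\omega\le1\}\big]\le(2\rho\varepsilon)^k. \tag{3.3}$$

If $Z_j\le1$, then $F_\omega\le1$ for every $\omega$, and so

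$$Z_{j+1}\le\tfrac12+\sum_{k(\omega)\ge1}\pi(\omega)\Lambda^{k(\omega)}F_\omega\mathbf 1\{Z_j^\omega\le1\}.$$

By (3.3) the last sum has expectation at most $\rho\varepsilon\Lambda$. Markov's inequality gives (3.2). □

### b) Constructing a Ledger

Fix a descending path $x^0,\dots,x^T$ whose steps are all $\varepsilon$-small. An *arc* of $v$ is a pair $\alpha=(t,t')$ of successive times at which $v$ moves. There are at least $T-n\ge T/2$ arcs.

Let $z(\alpha)$ have the entry $\frac12(x_u^{t'}-x_u^t)$ at each edge $uv$, and 0 elsewhere. This entry is the sum of the new values taken by $x_u$ at its moves between $t$ and $t'$. The values of $h_v$ at the two ends of the arc have opposite signs, so

$$0<|z(\alpha)^Tw|\le\varepsilon. \tag{3.4}$$

A *cell of height $k$* is a set of times $\{i2^k+1,\dots,(i+1)2^k\}$. The *cell of an arc* $\alpha$ is the smallest cell containing both ends, and $H(\alpha)$ is its height. An arc crosses the midpoint of its cell, so adjacent arcs of one variable have different heights. An arc is a *valley* if both adjacent arcs of its variable are higher, and a *peak* if both are lower. A missing adjacent arc counts as higher.

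An arc $\alpha$ of $v$ is *new* if $z(\alpha)$ is nonzero at some edge where the vectors of all other arcs of $v$ in the cell of $\alpha$ are zero. Otherwise it is *old*. Let $Q$ be the number of new arcs.

The cell of a valley contains no other arc of its variable, so every valley is new, by (3.4). Among the arcs of one variable, each peak is followed by a valley before any further peak. Hence there are at most $Q$ peaks in all.

Given *cut heights* $0=k_0<k_1<\dots<k_p=L$, a *parent* is a cell of height $k_i$ for some $i\ge1$. Its *subcells* are the cells of height $k_{i-1}$ inside it. A pair $(v,P)$, consisting of a variable and a parent, is *good* if

(i) at most one subcell of $P$ contains two or more moves of $v$, and

(ii) $P$ contains an old arc of $v$, each end of which is the only move of $v$ in its subcell.

**Lemma 7**

If $Q\le T/(512\kappa)$, the cut heights can be chosen so that there are at least $T/(128\kappa)$ good pairs.

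**Proof**

At least $T/2-2Q\ge T/4$ arcs are old and are not peaks. Each such arc $\alpha$ has exactly one lower adjacent arc, whose height we denote by $H^-(\alpha)$. There is one power of two $\Delta\ge4$ for which

$$\Delta/4\le H(\alpha)-H^-(\alpha)<\Delta/2. \tag{3.5}$$

At most $\kappa$ values of $\Delta$ occur. We fix one which is shared by at least $T/(4\kappa)$ of these arcs.

Take as cut heights $0$, $L$, and the heights between them in a random residue class modulo $\Delta$. With probability at least $\frac12$, an arc satisfying (3.5) has no cut height among $H^-(\alpha),\dots,H(\alpha)-1$. In that case, for some $i$,

$$k_{i-1}<H^-(\alpha)<H(\alpha)\le k_i. \tag{3.6}$$

Fix a residue class for which at least $T/(8\kappa)$ of our arcs satisfy (3.5) and (3.6), and call these arcs *selected*. Assign each to the pair $(v,P)$, where $v$ is its variable and $P$ is the cell of height $k_i$ containing it. By (3.6), neither the arc nor an adjacent arc lies in a subcell of $P$. Thus condition (ii) holds for this pair.

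For a pair $(v,P)$ with $P$ of height $k_i$, let $m$ be the number of peaks of $v$ in $P$ of height greater than $k_{i-1}$. Each peak is counted for exactly one pair. We make two observations.

First, at most $8(m+1)$ selected arcs are assigned to $(v,P)$. Consider one whose lower adjacent arc precedes it, and follow the later arcs of $v$ for as long as they increase in height and stay in $P$. We stop at one of the $m$ peaks, or at the last arc of $v$ in $P$. Selected arcs with the same stopping place lie in one increasing sequence. Their intervals $(H^-(\alpha),H(\alpha)]$ are therefore disjoint. These intervals have length at least $\Delta/4$, and lie in $(k_{i-1},k_i]$, which has length at most $\Delta$. So there are at most 4 of them for each stopping place. Arcs whose lower adjacent arc follows them are treated symmetrically.

Second, if $m=0$ then condition (i) holds. For if two subcells each contained an arc of $v$, a highest arc of $v$ between these two arcs would be a peak in $P$ of height greater than $k_{i-1}$.

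The pairs with $m\ge1$ receive at most $16Q\le T/(32\kappa)$ selected arcs in total. At least $T/(16\kappa)$ selected arcs remain. They are assigned to good pairs, at most 8 to each. □

**Lemma 8**

If a descending path of $T$ steps, all $\varepsilon$-small, exists, then $w$ satisfies an admissible ledger with at most $2L+1$ levels, at most $4T$ nodes, at most $4T$ items, and at least $T/(4096\kappa)$ claims.

**Proof**

In both cases below, the cell $\{s\}$ of height 0 is a leaf. It carries the move item $(s,u,x_u^s)$, where $u$ is the variable moved at time $s$. We also use a random set $U$, containing each variable independently with probability $\frac12$. A claim $(v,u,\dots)$ will be made only when $v\in U$ and $u\notin U$. The vectors of claims made for variables other than $v$ then vanish at the pivot $uv$.

*Case 1: $Q>T/(512\kappa)$.* Take the binary tree of all cells. For each new arc $\alpha=(t,t')$ of a variable $v$, fix an edge $uv$ which shows it to be new. If $v\in U$ and $u\notin U$, place the claim $(v,u,t,t,t,t')$ at the cell of $\alpha$.

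The vector of this claim is $z(\alpha)$. The ledger is admissible by the definition of a new arc, and $w$ satisfies it by (3.4). For some $U$ it has at least $Q/4$ claims. It has $L+1$ levels, and at most $2T$ nodes and $2T$ items.

*Case 2: $Q\le T/(512\kappa)$.* Take the cut heights of Lemma 7, and colour every subcell red or blue, independently and with equal probabilities. Each parent $P$ has a node, and also an auxiliary *red node*. The children of the red node are the nodes of the red subcells of $P$. The children of the node of $P$ are its red node and the nodes of its blue subcells. This tree has at most $2L+1$ levels and $4T$ nodes.

Consider each variable $u$ which moves in at least two subcells of $P$. For each subcell, of either colour, over which $x_u$ has a nonzero net change $2\sigma$, place the summary item $(s,u,\sigma)$ at the red node of $P$. Here $s$ is the first time in that subcell. If $u$ moves in $q\ge2$ subcells, it has $q-1\ge q/2$ arcs joining different subcells of $P$. An arc does this for only one parent, so there are at most $2T$ summary items altogether.

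For each good pair $(v,P)$, fix an arc $\alpha=(t,t')$ as in (ii), and an edge $uv$ at which $z(\alpha)\ne0$. Suppose that

- $v\in U$ and $u\notin U$,
- the subcells containing $t$ and $t'$ are red,
- the subcell containing two or more moves of $v$, if there is one, is blue.

This has probability at least $\frac1{32}$. When it happens, place the claim $(v,u,t,t_1,t_2,t')$ at the red node of $P$. Here $t_1$ is the last time in the subcell of $t$, and $t_2+1$ is the first time in the subcell of $t'$. For some choice of $U$ and the colours there are at least $T/(4096\kappa)$ claims. No arc is used twice, so there are at most $4T$ items in all.

We show that the vector of this claim is $z(\alpha)$. The moves in the two end subcells lie below the red node, and are counted correctly. In the subcells strictly between them, the summary items give the net change of every variable which moves in at least two subcells of $P$. The only possible omission is a neighbour $u'$ of $v$ whose moves in $P$ all lie in one intermediate subcell and have nonzero net change. But then $z(\alpha)$ would be nonzero at $u'v$, while every other arc of $v$ in $P$ would have entry zero there. This would make $\alpha$ new, whereas it is old. Hence the vector is $z(\alpha)$, and $w$ satisfies the ledger by (3.4).

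Finally, the red node of $P$ carries only one claim for $v$. No claim for $v$ lies below it, because no red subcell of $P$ contains two moves of $v$. The ledger is therefore admissible. □

**Theorem 2**

Assume A) - C), and let $N_2$ be the number of steps in the longest descending path. Then

$$\mathbf E\,N_2\le\rho\,n^{C\log\log n}.$$

The same bound therefore holds for Algorithm 1 with any starting corner and any dropping rule, even if both are chosen with knowledge of $w$.

**Proof**

Put $\Lambda=2(32N)^{16384\kappa}$. Since $N\le n^C$ and $\kappa\le C\log\log n$, we have $\Lambda\le n^{C\log\log n}$. The ledger of Lemma 8 has

$$\Lambda^r>(32N)^{4T}\ge16^\nu(2N)^I,$$

which violates (3.1). By Lemma 6, a descending path of $T$ steps, all $\varepsilon$-small, exists with probability at most $2(2L+1)\rho\varepsilon\Lambda$.

If $N_2\ge JT$, then some $T$ consecutive steps of the longest path decrease $f$ by at most $2n^2/J$ in total. These steps are $\varepsilon$-small for $\varepsilon=n^2/J$. Hence

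$$\Pr\{N_2\ge JT\}\le2(2L+1)\rho\Lambda n^2/J .$$

Since $N_2<2^n$, summing over $J\le2^n$ gives the result. □

## 4. Concluding Remarks

### a) A Polynomial Bound for Every Rule?

Taking $\psi_v=0$ in Theorem 1 shows that FLIP, with any of the rules (i) - (v), finds an exact locally maximal cut of any graph in smoothed polynomial time. The conjecture that the longest descending path has polynomial length remains open.

The factor $\log\log n$ in Theorem 2 arises at one place only, the choice of a single $\Delta$ in (3.5). A construction which used all values of $\Delta$ together, with $O(T)$ nodes and items and $\Omega(T)$ claims, would prove the conjecture by Lemma 6.

The most negative multiplier rule with exact comparisons is covered by Theorem 2, but not by Theorem 1. The replacement (2.4) preserves the labels of each variable separately, and it need not preserve the order of two multipliers which have the same label.

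### b) Future Work

Both proofs use the fact that one bound is dropped at a time. Some restriction of this kind is needed for Theorem 2: if up to three variables may change in a step, descending paths of smoothed length $2^{\Omega(\sqrt n)}$ exist [9].

Both proofs also use the concavity of the $\psi_v$, which keeps the iterates at corners. Without it the method visits faces of positive dimension, where the projected Hessian steps of [4] come into play. Our results do not bound the identification phase in that setting, or under general constraints.
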